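\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Search}{\mathsf{Search}}

\allowdisplaybreaks

\title[Optimal Tensor Learning in Ising Models]{Block Interaction Screening and Optimal Rates for Tensor Learning in Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how the cost of tensor recovery in $k$-spin Ising models depends on the interaction order $k$. For models on $p$ nodes with maximum degree $d$ and width $\gamma$, we give an estimator that recovers the couplings at every node to Euclidean error $\delta$ from $O_d(e^{2m\gamma}\delta^{-2}k\log p)$ samples, where $m=\min\{k,\lfloor\log_2 d\rfloor+2\}$. It needs no eigenvalue or incoherence assumption, and runs in time polynomial in the sizes of the tensor and the sample. Earlier bounds without such assumptions are exponential in $k\gamma$, whereas this exponent stops growing once $k$ passes $\log_2d+2$. We prove that the exponent $2m\gamma$ is optimal whenever $d\ge3$ and neither $d$ nor $d-1$ is a power of two, and is within $2\gamma$ of optimal for the other $d\ge 3$. We also show that the restricted eigenvalue assumption of Liu and Mukherjee always holds with a constant free of $p$, and that this constant can be exponentially small in $\gamma\sqrt{k}$.
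\end{abstract}

\maketitle

\section{Introduction}\label{int}
The $k$-spin Ising model describes binary variables that interact in groups of size $k$. The groups form a hypergraph, and their coupling strengths form a tensor, which one would like to learn from independent samples. The case $k=2$ has a long history. Ravikumar et al.~\cite{rwl} analyzed nodewise logistic regression under an incoherence condition, and Bresler \cite{bresler} gave an efficient algorithm that needs no such condition. Vuffray et al.~\cite{vmlc} introduced interaction screening, whose sample size is singly exponential in the \textit{width} $\gamma$, the largest total coupling strength at a node. Santhanam and Wainwright \cite{sw} showed that exponential dependence on $\gamma$ is unavoidable.

For general $k$, Liu et al.~\cite{lmb} extended the approach of \cite{rwl}. Liu and Mukherjee \cite{lm} then proved Euclidean error bounds for the regularized pseudolikelihood estimator (RPLE) and the regularized interaction screening estimator (RISE), with $k$ allowed to grow. Their bounds involve a restricted eigenvalue $\alpha$, which is assumed to be positive, and whose dependence on the other parameters is left open. Guarantees without an assumption of this kind come from work on general Markov random fields, by Hamilton et al.~\cite{hkm}, Klivans and Meka \cite{km} and Vuffray et al.~\cite{vml}. For accuracy $\delta$, the sample size in \cite{km} contains the factor $e^{O(k\gamma)}\delta^{-4}$, and that in \cite[Theorem 2]{vml} contains the factor $e^{4k\gamma}\delta^{-4}$. More recent results treat random couplings \cite{ck}, observations of the Glauber dynamics \cite{gmm}, and bounded-degree models at high temperature, where the dependence $\delta^{-2}$ is attained even for quantum systems \cite[Theorem 5.18]{ltw}.

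We show that for hypergraphs of maximum degree $d$, the correct exponent is governed by $\min\{k,\log_2d\}$. In particular, for fixed $d$ and $\gamma$, a sample size \textit{linear} in $k$ suffices, at any temperature. The next subsection makes this precise.

\subsection{The Tensor Recovery Problem}
Let $2\le k\le p$, and let $\bm J$ be a symmetric $k$-fold tensor on $[p]$ whose entries with a repeated index vanish. Write $\cE$ for the family of $k$-subsets of $[p]$, put $\theta_\sigma:=k!J_\sigma$ for $\sigma\in\cE$, and put $x_A:=\prod_{i\in A}x_i$. The model is
\begin{equation}\label{model}
\p_\theta(\bm x)\propto\exp\Big(\sum_{r_1,\ldots,r_k}J_{r_1,\ldots,r_k}x_{r_1}\cdots x_{r_k}\Big)=\exp\Big(\sum_{\sigma\in\cE}\theta_\sigma x_\sigma\Big)\quad(\bm x\in\{-1,1\}^p),
\end{equation}
and we observe independent samples $\bm x^{(1)},\ldots,\bm x^{(n)}$ from it. For $u\in\mathbb R^{\cE}$ and $\cA\subseteq\cE$, let $u_{\cA}$ be the restriction of $u$ to $\cA$. Let $\cE_r:=\{\sigma\in\cE:r\in\sigma\}$ and $u_r:=u_{\cE_r}$, so that the neighborhood parameter of node $r$ is $\bm J_r:=\theta_r/k!$. The support of $\theta$ is denoted by $S$. We work over the class
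$$\cM(d,\gamma):=\left\{\theta:\ |S\cap\cE_r|\le d\ \text{ and }\ \|\theta_r\|_1\le\gamma\ \text{ for all }r\in[p]\right\},$$
where $d\ge1$ and $\gamma>0$. If the entries of $\bm J$ are at most $\beta$ in absolute value, one may take $\gamma=k!\beta d$.

With this value of $\gamma$, Theorems 1 and 2 of \cite{lm} say that the RPLE and the RISE satisfy, with probability at least $1-\varepsilon$,
\begin{equation}\label{old}
\|\hat{\bm J}_r-\bm J_r\|_2\lesssim\frac{\sqrt d\,e^{2\gamma}}{\alpha\,k!}\sqrt{\frac{\log\big(\binom{p-1}{k-1}/\varepsilon\big)}{n}}\qquad\text{if}\qquad n\gtrsim\frac{d^2e^{4\gamma}}{\alpha^2}\log\frac{\binom{p-1}{k-1}}{\varepsilon}.
\end{equation}
Here $\alpha>0$ is an assumed lower bound on the restricted eigenvalue
\begin{equation}\label{re}
\alpha_r:=\inf\left\{\frac{\E f_v(\bm X)^2}{\|v\|_2^2}:\ 0\ne v\in\mathbb R^{\cE_r},\ \|v\|_1\le4\|v_{S\cap\cE_r}\|_1\right\},
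\end{equation}
where $f_v(\bm x):=\sum_{\sigma\in\cE_r}v_\sigma x_{\sigma\setminus\{r\}}$. Throughout the paper, we set
$$m:=\min\left\{k,\ \lfloor\log_2d\rfloor+2\right\}.$$
Theorem \ref{thm1} replaces the factor $e^{2\gamma}/\alpha$ in \eqref{old} by $O_d(e^{m\gamma})$ on the whole of $\cM(d,\gamma)$, using a new estimator that runs in time polynomial in $p^k$ and $n$. (Time $p^{\Omega(k)}$ is necessary if learning sparse parities with noise is hard; see \cite[Appendix A]{km}.) Theorem \ref{thm2} gives lower bounds for all estimators. In the parametrization of \cite{lm}, with $k!\beta$ fixed and $d\to\infty$, the two theorems show that the number of samples needed to estimate every $\theta_r$ to a small accuracy $\delta$ is
$$\exp\Big\{(2+o(1))\,k!\beta d\,\min\{k,\log_2d\}\Big\}\,\frac{k\log p}{\delta^2},$$
uniformly in $k$; see Corollary \ref{cor1}.

\subsection{Related Work on Sparse Polynomials and Decoding}
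Several of our tools have origins elsewhere. Our loss functions extend the screening objective of \cite{vmlc}, in the logarithmic form of \cite{lokhov}, from nodes to blocks of nodes, much as composite likelihoods \cite{lindsay} extend the pseudolikelihood. The fact that a sparse function can be identified from logarithmically many coordinates at a time, at a quasi-polynomial cost, is the basis of the partial identification method of Wigderson and Yehudayoff \cite{wy}; see also \cite{lz}. Lemma \ref{lem:sparse} adapts that idea. Awasthi et al.~\cite{afk} used a related anti-concentration bound for sparse polynomials under smooth distributions, in a model with membership queries. The recursion in Section \ref{sec:gen} is in the spirit of recursive decoding of Reed--Muller codes \cite{dumer}. Locking spins together through common neighbors is a familiar source of hard Ising instances \cite{bm,sw}; our lower bound multiplies many such rare disagreements within one $k$-uniform perturbation. Theorem \ref{thm3} rests on the approximate degree bounds of \cite{ns,bcwz}.

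\subsection{Structure of the Paper}
Section \ref{sec:gen} develops a deterministic decoding principle under two conditions. Section \ref{sec:bise} defines the estimator and proves its rate. Section \ref{sec:low} contains the lower bounds, and Section \ref{sec:re} returns to the RPLE and the RISE. The two conditions are verified in Appendix \ref{app:ver}, and two technical lemmas are proved in Appendix \ref{app:tech}.

\section{Main Results}
We first treat the combinatorial part of the argument, which does not involve the data. Define
$$\Gamma:=2^{m^2+2},\qquad D:=\begin{cases}1&\text{if }m=k,\\ \Gamma^{4m}&\text{if }m<k,\end{cases}\qquad C_{k,d}:=mdD^2.$$
Thus $C_{k,d}=kd$ when $m=k$, and $C_{k,d}\le\exp(O(\log^3(2d)))$ for all $k$.

\subsection{A general decoding principle}\label{sec:gen}
A \textit{block} is a set $B\subseteq[p]$ with $1\le|B|\le m$. A block $B$ and a nonempty set $I\subseteq B$ define the \textit{cell}
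$$\cK(B,I):=\{\sigma\in\cE:\sigma\cap B=I\},$$
whose \textit{level} is $m-|B|$. We regard $(B,I)$ as part of the data of the cell. If the level $l$ is positive and $j\notin B$, the cell splits into two cells of level $l-1$, according to whether or not $j\in\sigma$. These are its \textit{halves at $j$}. For $\zeta>0$, we call $\Delta\in\mathbb R^\cE$ \textit{$\zeta$-balanced} if
\begin{equation}\label{bal}
|\Delta_\sigma|\le\zeta+\|\Delta_{\cK\setminus\{\sigma\}}\|_1\quad\text{for every cell $\cK$ and every }\sigma\in\cK.
\end{equation}

Suppose that we have a routine $\Fit(\cK,\cA,t)$, which takes a cell $\cK$, a set $\cA\subseteq\cK$ and a number $t\ge\zeta$, and either fails or returns a vector in $\mathbb R^\cE$. We ask two things of it.

\begin{condition}\label{c1}
If $\|\theta_{\cK\setminus\cA}\|_1\le t$, then $\Fit(\cK,\cA,t)$ does not fail.
\end{condition}

\begin{condition}\label{c2}
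If $\Fit(\cK,\cA,t)$ returns $u$, then $u-\theta$ is $\zeta$-balanced and $\|u_{\cK\setminus\cA}\|_1\le2t$.
\end{condition}

When $m<k$, a balanced vector can have large entries, so a single call need not say much about $\theta$. However, a balanced vector that is nearly sparse must be small, and this allows us to search for the support.

\begin{proposition}\label{prop1}
Suppose that $\theta$ has maximum degree at most $d$. Under Conditions \ref{c1} and \ref{c2}, the procedure below makes at most $(3p)^m$ calls to $\Fit$, and returns a vector $y$ with $\|y-\theta\|_\infty\le D\zeta$.
\end{proposition}

\begin{proof}
If $m=k$, take $y:=\Fit(\cK,\cK,\zeta)$ for any cell $\cK$. Every singleton $\{\sigma\}=\cK(\sigma,\sigma)$ is a cell, so \eqref{bal} gives the result.

Now let $m<k$, so that $d<2^{m-1}$. Suppose that $\cK$ has level $l$ and that $\Fit(\cK,\cA,t)$ returns $u$. We claim that
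\begin{equation}\label{fit}
|\cA\cup(S\cap\cK)|<2^{l+1}\quad\Longrightarrow\quad\|(u-\theta)_\cK\|_1\le\Gamma t.
\end{equation}
Indeed, on the part of $\cK$ outside $\cA\cup S$, the vector $u-\theta$ equals $u$ and has $\ell_1$ norm at most $2t$. Lemma \ref{lem:sparse} therefore gives $\|(u-\theta)_\cK\|_1\le2^{m^2}(\zeta+2t)+2t\le\Gamma t$.

Put $t_l:=\Gamma^{4l}\zeta$. For a cell $\cK=\cK(B,I)$ of level $l$, define a set $\Search(\cK)\subseteq\cK$ recursively. It is empty if $l=0$. Otherwise it is computed in two steps.
\begin{enumerate}
\item For each $j\notin B$, and each of the two halves $\cK'$ of $\cK$ at $j$, compute $\cA':=\Search(\cK')$ and call $\Fit(\cK',\cA',t_{l-1})$. Among the halves for which this call does not fail, choose one with the smallest $|\cA'|$. Denote it by $\cK_j$ and the returned vector by $u^j$, and set
$$\cA_j:=\{\sigma\in\cK_j:|u^j_\sigma|>\Gamma t_{l-1}\}.$$
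\item Set $\cA^*:=\bigcup_j\cA_j\cup\big(\cK\setminus\bigcup_j\cK_j\big)$ and $u:=\Fit(\cK,\cA^*,\Gamma^2t_{l-1})$. Return $\{\sigma\in\cK:|u_\sigma|>\Gamma^3t_{l-1}\}$.
\end{enumerate}
If failures of $\Fit$ prevent either step from being completed, return the empty set.

We prove by induction on $l$ that if $|S\cap\cK|<2^l$, then
\begin{equation}\label{ind}
\Search(\cK)\subseteq S\qquad\text{and}\qquad\|\theta_{\cK\setminus\Search(\cK)}\|_1\le t_l,
\end{equation}
and that for $l\ge1$ the vector in Step (2) exists and satisfies $\|(u-\theta)_\cK\|_1\le\Gamma^3t_{l-1}$.

For $l=0$, the set $S\cap\cK$ is empty and \eqref{ind} is immediate. Let $l\ge1$, fix $j$, and suppose that the two halves at $j$ contain $s_-\le s_+$ elements of $S$. As $s_-<2^{l-1}$, the induction hypothesis applies to the first half. Its set $\cA'$ has at most $s_-$ elements, and its call to $\Fit$ does not fail, by Condition \ref{c1}. Hence the chosen half, whichever it is, has $|\cA'|\le s_-$, and so
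$$|\cA'\cup(S\cap\cK_j)|\le s_-+s_+<2^l.$$
By \eqref{fit} at level $l-1$, we get $\|(u^j-\theta)_{\cK_j}\|_1\le\Gamma t_{l-1}$. It follows that $\cA_j\subseteq S$, and that $|\theta_\sigma|\le2\Gamma t_{l-1}$ on $\cK_j\setminus\cA_j$.

If $\sigma\in\cK$ lies in none of the $\cK_j$, then for every node it is determined whether that node belongs to $\sigma$. So there is at most one such $\sigma$. Consequently,
$$|\cA^*\cup(S\cap\cK)|\le2^l\qquad\text{and}\qquad\|\theta_{\cK\setminus\cA^*}\|_1\le2^{l+1}\Gamma t_{l-1}\le\Gamma^2t_{l-1}.$$
The call in Step (2) thus does not fail, and \eqref{fit} gives $\|(u-\theta)_\cK\|_1\le\Gamma^3t_{l-1}$. The returned set is then contained in $S$, and the couplings that it omits have $\ell_1$ norm at most $2^{l+1}\Gamma^3t_{l-1}\le t_l$. This completes the induction.

Each $\cE_r=\cK(\{r\},\{r\})$ has level $m-1$ and contains fewer than $2^{m-1}$ elements of $S$. Run $\Search(\cE_r)$ for every $r$, and let $y_\sigma$ be the entry $u_\sigma$ from the outermost Step (2) of the run with $r=\min\sigma$. Then $\|y-\theta\|_\infty\le\Gamma^3t_{m-2}\le D\zeta$. Finally, the number $N_l$ of calls made at level $l$ obeys $N_0=0$ and $N_l\le2p(N_{l-1}+1)+1$. Hence $N_l+1\le(3p)^l$, and the total is at most $(3p)^m$.
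\end{proof}

\subsection{The Block Interaction Screening Estimator}\label{sec:bise}
For a block $B$ and $u\in\mathbb R^\cE$, define
$$H_B(\bm x;u):=\sum_{\sigma:\,\sigma\cap B\ne\emptyset}u_\sigma x_\sigma,\qquad F_B(u):=\log\Big(\frac1n\sum_{i=1}^ne^{-H_B(\bm x^{(i)};u)}\Big).$$
The function $F_B$ is convex. At $u=\theta$, the weight $e^{-H_B}$ cancels every interaction that meets $B$. Given $d$, $\gamma$ and $\varepsilon$, set
$$\rho:=6e^{m\gamma}\sqrt{\frac{\log(4p^{3k}/\varepsilon)}{n}},\qquad R_*:=384\,md^2D^2\rho.$$
Start with $\tilde\theta:=0$ and $R:=\max\{\gamma,R_*\}$, and repeat the following round as long as $R\ge R_*$.
\begin{enumerate}
\item Put
$$U:=\Big\{u:\max_r\|u_r-\tilde\theta_r\|_1\le R\Big\},\qquad a:=2mR\rho,\qquad\zeta:=\frac{R}{4dD}.$$
For each block $B$, compute a number $F_B^*\in[\min_UF_B-a/2,\ \min_UF_B]$.
\item Run the procedure of Proposition \ref{prop1}, with $\Fit(\cK,\cA,t)$ defined as follows. Find $u\in U$ that minimizes, to within an additive $1/2$, the convex function
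\begin{equation}\label{phi}
\Phi(u):=\max\left\{\max_B\frac{F_B(u)-F_B^*}{a},\ \frac{\|u_{\cK\setminus\cA}\|_1}{t}\right\}
\end{equation}
over $U$. Return $u$ if $\Phi(u)\le2$, and fail otherwise. Let $y$ be the output of the procedure, with any undefined entries set to zero.
\item Set $\tilde\theta_\sigma:=y_\sigma\mathbf 1\{|y_\sigma|>R/(4d)\}$ for all $\sigma$, and then replace $R$ by $R/2$.
\end{enumerate}
The \textit{block interaction screening estimator} $\hat\theta$ is the final value of $\tilde\theta$, and $\hat{\bm J}:=\hat\theta/k!$. All rounds use the same sample.

\begin{theorem}\label{thm1}
There are absolute constants $M_1,M_2>0$ with the following property. Let $\theta\in\cM(d,\gamma)$ and $\varepsilon\in(0,1)$, and suppose that
$$n\ge M_1C_{k,d}^4\,e^{2m\gamma}\log\frac{p^k}{\varepsilon}.$$
Then, with probability at least $1-\varepsilon$, the support of $\hat{\bm J}$ is contained in that of $\bm J$, and
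$$\frac1{\sqrt d}\max_{r\in[p]}\|\hat{\bm J}_r-\bm J_r\|_2\ \le\ \|\hat{\bm J}-\bm J\|_\infty\ \le\ \frac{M_2C_{k,d}\,e^{m\gamma}}{k!}\sqrt{\frac{\log(p^k/\varepsilon)}{n}}.$$
The estimator can be computed with $(np^k)^{O(1)}$ arithmetic operations and evaluations of $\exp$ and $\log$.
\end{theorem}

\begin{proof}
We have $\rho\le12e^{m\gamma}\sqrt{\log(p^k/\varepsilon)/n}$ and $m^2d^2D^2\le C_{k,d}^2$. So a large enough $M_1$ ensures that
\begin{equation}\label{small}
\rho\le\frac1{1280\,m^2d^2D^2}.
\end{equation}
Work on the event of Lemma \ref{lem:conc}, which has probability at least $1-\varepsilon$ and does not depend on the round. Suppose that $\theta\in U$ at the start of a round, as is the case in the first one. By Lemma \ref{lem:ver}, Conditions \ref{c1} and \ref{c2} hold, so Proposition \ref{prop1} gives $\|y-\theta\|_\infty\le R/(4d)$. The new $\tilde\theta$ is therefore supported in $S$, and $\|\tilde\theta-\theta\|_\infty\le R/(2d)$. It follows that $\max_r\|\tilde\theta_r-\theta_r\|_1\le R/2$, so $\theta\in U$ in the next round as well.

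The last round has $R<2R_*$, which gives $\|\hat\theta-\theta\|_\infty\le R_*/d=384\,C_{k,d}\,\rho$. The Euclidean bound follows, since $\hat\theta_r-\theta_r$ has at most $d$ nonzero entries.

As $R_*\ge\gamma/\sqrt n$, there are at most $1+\log_2n$ rounds. Each solves at most $p^m+(3p)^m$ convex problems over $U$. This set has an explicit separation oracle, and it lies between the Euclidean balls of radii $Rp^{-k/2}$ and $pR$ about $\tilde\theta$. Over $U$, each $F_B/a$ varies by at most $1/\rho\le n$, and the second term in \eqref{phi} varies by at most $2R/\zeta=8dD\le n$. Only constant additive accuracy is needed for these normalized objectives. The ellipsoid method thus solves each problem in $(np^k)^{O(1)}$ operations.
\end{proof}

In particular, the signed hypergraph is recovered exactly once the right side of the error bound is smaller than the least nonzero $|J_\sigma|$. Unlike the RPLE, the estimator needs upper bounds on the degree and the width as inputs. We have not optimized $C_{k,d}$ or the exponent in the running time.

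\subsection{Minimax Lower Bounds}\label{sec:low}
For a class $\cM$ of models, let $n^*(\cM,\delta)$ be the least $n$ for which some estimator satisfies $\max_r\|\hat\theta_r-\theta_r\|_2\le\delta$ with probability at least $3/4$ under every $\theta\in\cM$.

\begin{theorem}\label{thm2}
Let $2\le s\le k$ and $q\ge2$ be integers. Suppose that $bq\ge\log(4q)$, $0<\delta\le2^{-s-2}$ and $p\ge(2sqk)^2$. Let $\mathcal N$ consist of the models in $\cM(d,bq+\frac14)$ whose nonzero couplings $\theta_\sigma$ have absolute value $b$ or $2\delta$. There is an absolute constant $c>0$ such that:
\begin{enumerate}
\item[(i)] if $d\ge q+2^{s-2}$, then $n^*(\mathcal N,\delta)\ge c\,256^{-s}e^{2sbq}\,\delta^{-2}\log p$;
\item[(ii)] if $d\ge q+2^s$ and $k\ge2s$, then $n^*(\mathcal N,\delta)\ge c\,256^{-s}e^{2sbq}\,\delta^{-2}\,k\log p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta:=2\delta$ and $\omega:=64e^{-2bq}$. A \textit{module} is a disjoint union of $s$ of the models in Lemma \ref{lem:lock}, with distinguished pairs of sets $(A_i,A_i')$ whose sizes $h_i$ are chosen below. It has $sqk$ nodes. Let $\mu$ be its law, and define
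$$f(\bm x):=\prod_{i=1}^s\big(x_{A_i}-x_{A_i'}\big).$$
The factors are independent under $\mu$, so $\E_\mu f^2\le(4\omega)^s$.

Suppose that $g_0,g_1$ are functions bounded by $1/2$ in absolute value, with $|g_1-g_0|=\eta|f|$. For $0\le t\le1$, the probability measure $\mu_t\propto\mu\,e^{(1-t)g_0+tg_1}$ has density at most $e$ with respect to $\mu$. Hence
\begin{equation}\label{kl}
\mathrm{KL}(\mu_1\|\mu_0)=\int_0^1t\,\mathrm{Var}_{\mu_t}(g_1-g_0)\,dt\le\frac e2\,\eta^2(4\omega)^s=:\kappa.
\end{equation}
The same holds if independent uniform spins are adjoined to the module.

For (i), choose positive sizes with $h_1+\cdots+h_s=k$. Write $f=f_+-f_-$, where each of $f_\pm$ is a sum of $2^{s-1}$ monomials of degree $k$. None of these monomials is a hyperedge of the module, and each node occurs in at most $2^{s-2}$ monomials of either sum. Place $L:=\lfloor p/(sqk)\rfloor\ge\sqrt p$ disjoint modules in $[p]$, leaving the other nodes isolated. The reference model adds $\eta f_-$ to the Hamiltonian of every module. The $j$-th alternative is the same, except that module $j$ receives $\eta f_+$ in place of $\eta f_-$.

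For (ii), the reference model is a single module with all $h_i=1$, together with $p-sqk$ isolated nodes. For each set $T$ of $k-s$ isolated nodes, form an alternative by adding $\eta x_Tf$ to the Hamiltonian. This raises the degree by at most $2^{s-1}$ inside the module, and by $2^s$ on $T$. The number of alternatives is
$$L:=\binom{p-sqk}{k-s}\ge\Big(\frac p{2k}\Big)^{k/2}\ge p^{k/4}.$$

In both cases, since $\eta2^s\le1/2$, the alternatives belong to $\mathcal N$, and by \eqref{kl} each has divergence at most $\kappa$ from the reference model. For any two alternatives, there is a node at which at least two couplings differ by $\eta$, so their distance at that node exceeds $2\delta$. An estimator of accuracy $\delta$ therefore identifies the alternative. Fano's inequality gives $\frac34\log L\le n\kappa+\log2$. As $L\ge16$, we get $n\ge(\log L)/(2\kappa)$, which proves both parts.
\end{proof}

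\begin{corollary}\label{cor1}
Let $d\ge3$, $0<\delta\le1/(16d)$ and $p\ge4d^2k^4$.
\begin{enumerate}
\item[(a)] Put $m':=\min\{k,\lfloor\log_2(d-2)\rfloor+2\}$. There are constants $c_d,C_d>0$, depending only on $d$, such that for all $k\ge2$ and $\gamma\ge3$,
$$c_d\,e^{2m'\gamma}\,\frac{\log p}{\delta^2}\le n^*(\cM(d,\gamma),\delta)\le C_d\,e^{2m\gamma}\,\frac{k\log p}{\delta^2}.$$
\item[(b)] Fix $b>0$, and let $\cM'(d,b)$ be the class of models with maximum degree at most $d$ and $k!\max_\sigma|J_\sigma|\le b$. As $d\to\infty$, uniformly in $k$, $p$ and $\delta$,
$$n^*(\cM'(d,b),\delta)=\exp\Big\{(2+o(1))\,bd\,\min\{k,\log_2d\}\Big\}\,\frac{k\log p}{\delta^2}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm1}. For (b), we use $\gamma=bd$ and $\log C_{k,d}=O(\log^3d)=o(d)$.

For the lower bound in (a), apply Theorem \ref{thm2}(i) with $s=m'$, $q=2$ and $2b=\gamma-\frac14$, noting that $2^{s-2}\le d-2$. For (b), take $s:=\min\{k,\lfloor\log_2(d/\log d)\rfloor\}$ and $q:=d-2^s$. For large $d$, the hypotheses of Theorem \ref{thm2} hold and $\mathcal N\subseteq\cM'(d,b)$. Moreover, $sq=(1-o(1))\,d\min\{k,\log_2d\}$ and $256^s=e^{o(d)}$. If $k\ge2s$, use part (ii). Otherwise $k=e^{o(d)}$, and part (i) suffices.
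\end{proof}

We have $m'=m$ unless $d\in\{2^j,2^j+1\}$ and $k\ge j+2$ for some $j$. Outside these cases, part (a) determines $n^*$ up to a factor depending only on $k$ and $d$. In the exceptional cases $m'=m-1$, and we do not determine the exact coefficient of $\gamma$.

\subsection{The Restricted Eigenvalue of the RPLE and the RISE}\label{sec:re}
Our last result makes \eqref{old} unconditional, and shows how much can be hidden in $\alpha$. We use two known facts about the indicator function of a single point of $\{-1,1\}^N$. For $0<\xi\le1/3$, it is uniformly within $\xi$ of a multilinear polynomial of degree at most $\min\{N,O(\sqrt{N\log(1/\xi)})\}$ \cite{bcwz}. Conversely, every polynomial uniformly within $1/3$ of it has degree $\Omega(\sqrt N)$ \cite{ns}.

\begin{theorem}\label{thm3}
There are absolute constants $c_1,c_2>0$ such that the quantity $\alpha_r$ in \eqref{re} has the following properties.
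\begin{enumerate}
\item[(i)] For every $\theta\in\cM(d,\gamma)$ and every non-isolated node $r$,
$$\alpha_r\ge\frac{(ke^{2\gamma})^{-\tau}}{64d},\qquad\text{where}\quad\tau:=\min\big\{k-1,\ c_1\sqrt{k\log(2d)}\big\}.$$
\item[(ii)] If $\gamma\ge3$ and $p\ge2k^2$, some $\theta\in\cM(3,\gamma)$ has a node with $\alpha_r\le9(175ke^{-2\gamma})^{\lceil c_2\sqrt k\rceil}$.
\item[(iii)] If also $d\ge3$, some $\theta\in\cM(d,\gamma)$ has a node with $\alpha_r\le e(350e^{-2\gamma})^{m'-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $v$ in the cone of \eqref{re}, and let $\sigma_0$ maximize $|v_\sigma|$. Then $\|v\|_1\le4d|v_{\sigma_0}|$ and $\|v\|_2^2\le4dv_{\sigma_0}^2$. Put $V:=\sigma_0\setminus\{r\}$. Let $P(z)=\sum_{T\subseteq V}c_Tz_T$ have degree at most $\tau$ and be within $1/(8d)$ of the indicator of $(-1,\ldots,-1)\in\{-1,1\}^V$. It has at most $k^\tau$ terms and $|P|\le2$, so Parseval's identity and the Cauchy--Schwarz inequality give $\sum_T|c_T|\le2k^{\tau/2}$.

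Let $\bm x^T$ be $\bm x$ with the spins in $T$ flipped, and let $z^\sigma\in\{-1,1\}^V$ equal $-1$ exactly on $\sigma\cap V$. Then
$$\sum_Tc_Tf_v(\bm x^T)=\sum_{\sigma\in\cE_r}P(z^\sigma)\,v_\sigma x_{\sigma\setminus\{r\}}.$$
Only $\sigma_0$ has $z^\sigma=(-1,\ldots,-1)$. So the right side has absolute value at least $|v_{\sigma_0}|-\|v\|_1/(8d)\ge|v_{\sigma_0}|/2$ for every $\bm x$. Also, $\p_\theta(\bm x^T)\le e^{2\gamma|T|}\p_\theta(\bm x)$. Taking $L^2(\p_\theta)$ norms gives $|v_{\sigma_0}|/2\le2k^{\tau/2}e^{\tau\gamma}(\E f_v^2)^{1/2}$, and (i) follows.

(ii) Take $k-1$ disjoint models from Lemma \ref{lem:lock} with $h=1$, $q=2$ and $2b=\gamma-\frac12$, and denote their distinguished nodes by $a_i,a_i'$. Each pair disagrees with probability at most $\omega:=175e^{-2\gamma}$. Take a further node $r$, and for $I\subseteq[k-1]$ put
$$\sigma_I:=\{r\}\cup\{a_i:i\notin I\}\cup\{a_i':i\in I\}.$$
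Add the single hyperedge $\sigma_\emptyset$ with coupling $1/2$. Summing over $x_r$ shows that the law of the other spins is unchanged.

Let $\tau':=\lceil c_2\sqrt k\rceil$. By the degree lower bound and linear programming duality, there is a function $\psi$ on the subsets of $[k-1]$ with $\|\psi\|_1=1$ and $\psi(\emptyset)>1/3$, such that $\sum_I\psi(I)(-1)^{|I\cap T|}=0$ whenever $|T|<\tau'$. The vector with $v_{\sigma_I}:=\psi(I)$, and all other entries zero, lies in the cone and has $\|v\|_2\ge1/3$. Further, $|f_v|\le1$, and $f_v$ vanishes unless at least $\tau'$ of the pairs disagree. Hence $\E f_v^2\le(k\omega)^{\tau'}$.

(iii) Take one module as in the proof of Theorem \ref{thm2}(i), with $s=m'$, $q=2$ and $2b=\gamma-\frac12$, and add $2^{-s}f_-$ to its Hamiltonian. For $r\in A_1$, choose $v$ so that $f_v=x_{A_1\setminus\{r\}}\prod_{i\ge2}(x_{A_i}-x_{A_i'})$. This vector has $2^{s-1}$ nonzero entries, all equal to $\pm1$, and half of them lie in $S$. So it belongs to the cone. Since $|2^{-s}f_-|\le1/2$, we have $\E f_v^2\le e(4\omega)^{s-1}$, with $\omega$ as in (ii). Dividing by $\|v\|_2^2=2^{s-1}$ completes the proof.
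\end{proof}

By (iii), the worst case of the error bound \eqref{old} is at least of order $e^{2m'\gamma}$. When $m'=m$, this is the square of the optimal factor $e^{m\gamma}$. By (ii), already for $d=3$ and $\gamma\ge\log(175k)$, the bound \eqref{old} can require a sample size of order $e^{\Omega(\gamma\sqrt k)}$, while Theorem \ref{thm1} requires $O(e^{6\gamma}k\log p)$ at constant accuracy and confidence.

For an individual model with a large $\alpha_r$, the bound \eqref{old} may be the smaller one. In the setting of Theorem \ref{thm1}, both can be had without knowing $\alpha_r$. Project the RPLE onto the Euclidean ball about $\hat{\bm J}_r$ whose radius is the Euclidean error bound of Theorem \ref{thm1}. With probability at least $1-\varepsilon$ this ball contains $\bm J_r$, and then the error of the projection is at most that of the RPLE, and at most twice the radius.

\appendix
\section{Verification of Conditions \ref{c1} and \ref{c2} for Block Interaction Screening}\label{app:ver}
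For a block $B$, let $\nu_B$ be the probability measure proportional to $\p_\theta(\bm x)e^{-H_B(\bm x;\theta)}$. This is the model \eqref{model} with all hyperedges meeting $B$ removed. Under $\nu_B$, the spins in $B$ are uniform, and are independent of each other and of the remaining spins. Let $\hat\nu_B$ be the probability measure that gives the $i$-th sample a mass proportional to $e^{-H_B(\bm x^{(i)};\theta)}$. We write $\nu(g)$ for the mean of $g$ under $\nu$.

\begin{lem}\label{lem:conc}
Let $\theta\in\cM(d,\gamma)$ and $\rho\le1$. With probability at least $1-\varepsilon$, we have $|\hat\nu_B(g)-\nu_B(g)|\le\rho$ for every block $B$ and every $g$ of the form $x_\sigma$ or $x_\sigma x_{\sigma'}$ with $\sigma,\sigma'\in\cE$.
\end{lem}

\begin{proof}
Since $|H_B(\cdot\,;\theta)|\le m\gamma$, the density $w:=d\nu_B/d\p_\theta$ is at most $W:=e^{2m\gamma}$. As $\E w=1$, the variable $wg$ has variance at most $W$, and it differs from its mean $\nu_B(g)$ by at most $2W$. Put $\Lambda:=\log(4p^{3k}/\varepsilon)$, so that $\sqrt{W\Lambda/n}=\rho/6$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
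$$\Big|\frac1n\sum_{i=1}^n(wg)(\bm x^{(i)})-\nu_B(g)\Big|\le\sqrt{\frac{2W\Lambda}n}+\frac{2W\Lambda}n\le\frac\rho3.$$
There are at most $p^k$ blocks and $2p^{2k}$ functions $g$, including $g=x_\sigma^2=1$. So all these bounds hold together with probability at least $1-\varepsilon$. Now $\hat\nu_B(g)$ is the ratio of the sample means of $wg$ and $w$. It therefore differs from $\nu_B(g)$ by at most $(2\rho/3)/(1-\rho/3)\le\rho$.
\end{proof}

\begin{lem}\label{lem:ver}
Assume \eqref{small} and the event of Lemma \ref{lem:conc}. In any round with $\theta\in U$, the routine defined by \eqref{phi} satisfies Conditions \ref{c1} and \ref{c2}.
\end{lem}

\begin{proof}
Fix $u\in U$ and a block $B$, and put $\Delta:=u-\theta$ and $g:=H_B(\cdot\,;\Delta)$. The coefficients of $g$ have $\ell_1$ norm at most $N:=2mR$, and $a=\rho N$. Since $\nu_B(g)=0$, Lemma \ref{lem:conc} gives
\begin{equation}\label{mom}
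|\hat\nu_B(g)|\le a,\qquad\nu_B(g^2)\le\hat\nu_B(g^2)+\rho N^2.
\end{equation}
By Jensen's inequality,
$$F_B(u)-F_B(\theta)=\log\hat\nu_B(e^{-g})\ge-\hat\nu_B(g)\ge-a.$$
As $u\in U$ is arbitrary, $F_B(\theta)-F_B^*\le3a/2$. If $\|\theta_{\cK\setminus\cA}\|_1\le t$, it follows that $\Phi(\theta)\le3/2$, so the value found by $\Fit$ is at most $2$. This is Condition \ref{c1}.

Next, suppose that $\Fit$ returns $u$. Then $\|u_{\cK\setminus\cA}\|_1\le2t$, and $F_B(u)\le F_B(\theta)+2a$ for every block $B$. The function $G:=g+2a$ thus satisfies $\hat\nu_B(e^{-G})\le1$, $\hat\nu_B(G)\le3a$ and $|G|\le3N$. We use the inequality $e^{-z}-1+z\ge z^2/(2+|z|)$, valid for all real $z$ (see \cite{vmlc} or \cite[Lemma 9]{lm}). It gives $\hat\nu_B(G^2)\le3a(2+3N)$. On the other hand, by \eqref{mom},
$$\hat\nu_B(G^2)=\hat\nu_B(g^2)+4a\big(\hat\nu_B(g)+a\big)\ge\hat\nu_B(g^2).$$
Using \eqref{mom} again, and then $R\ge R_*$ and \eqref{small}, we obtain
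$$\nu_B(g^2)\le\rho N(6+10N)=12m\rho R+40m^2\rho R^2\le\frac{R^2}{32d^2D^2}+\frac{R^2}{32d^2D^2}=\zeta^2.$$

Write $g=\sum_{\emptyset\ne I\subseteq B}g_I$, where $g_I:=\sum_{\sigma\in\cK(B,I)}\Delta_\sigma x_\sigma$. Each $g_I$ is $x_I$ times a function of the spins outside $B$. These functions are therefore orthogonal in $L^2(\nu_B)$, and each has norm at most $\zeta$. Every monomial has norm one, so the triangle inequality gives
$$|\Delta_\sigma|\le\zeta+\|\Delta_{\cK(B,I)\setminus\{\sigma\}}\|_1\quad\text{for all }\sigma\in\cK(B,I).$$
Hence $\Delta$ is $\zeta$-balanced, and Condition \ref{c2} holds.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lem}\label{lem:sparse}
Let $\Delta$ be $\zeta$-balanced, let $\cK$ be a cell of level $l$, and let $\cA\subseteq\cK$ satisfy $|\cA|<2^{l+1}$. Then
$$\|\Delta_\cA\|_1\le2^{m^2}\big(\zeta+\|\Delta_{\cK\setminus\cA}\|_1\big).$$
\end{lem}

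\begin{proof}
Put $z:=\zeta+\|\Delta_{\cK\setminus\cA}\|_1$ and $w_l:=2^{l(l+3)/2}$. We show by induction on $l$ that $|\Delta_\sigma|\le w_lz$ for all $\sigma\in\cA$. For $l=0$ we have $|\cA|\le1$, and this is \eqref{bal}.

Let $l\ge1$ and $\cK=\cK(B,I)$. Let $\sigma^*$ be the set of nodes that belong to more than half of the members of $\cA$. For $\sigma\in\cA$ with $\sigma\ne\sigma^*$, choose $j$ in the symmetric difference of $\sigma$ and $\sigma^*$. All members of $\cA$ agree on $B$, so $j\notin B$. The half of $\cK$ at $j$ that contains $\sigma$ contains at most $|\cA|/2<2^l$ members of $\cA$. The induction hypothesis for this half gives $|\Delta_\sigma|\le w_{l-1}z$. If $\sigma^*$ itself belongs to $\cA$, then \eqref{bal} gives
$$|\Delta_{\sigma^*}|\le z+(|\cA|-1)w_{l-1}z\le2^{l+1}w_{l-1}z=w_lz.$$
This completes the induction. Finally, since $l\le m-1$ and $m\ge2$, we have $|\cA|\,w_l\le2^{m+(m-1)(m+2)/2}\le2^{m^2}$.
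\end{proof}

\begin{lem}\label{lem:lock}
Let $1\le h\le k-1$ and $q\ge2$ be integers, and let $bq\ge\log(4q)$. There is a $k$-spin model on $qk$ nodes, with all degrees equal to $q$ and all nonzero couplings equal to $b$, which has two disjoint sets $A,A'$ of $h$ nodes such that
$$\p(x_A\ne x_{A'})\le64e^{-2bq}.$$
\end{lem}

\begin{proof}
Take disjoint sets $Y_1,\ldots,Y_q$ of size $h$ and $Z_1,\ldots,Z_q$ of size $k-h$. Give each hyperedge $Y_i\cup Z_j$ the coupling $b$, and let $A:=Y_1$ and $A':=Y_2$. Summing over the spins in the sets $Z_j$ shows that the signs $y_i:=x_{Y_i}$ have joint law proportional to $\cosh^q(b\sum_iy_i)$. The normalizing sum is at least $2\cosh^q(bq)$. There are $2\binom{q-2}{j-1}$ sign vectors with $y_1\ne y_2$ and exactly $j$ negative entries. Using the symmetry $y\mapsto-y$, we get
\begin{align*}
\p(y_1\ne y_2)&\le2\sum_{1\le j\le q/2}\binom{q-2}{j-1}\frac{\cosh^q(b(q-2j))}{\cosh^q(bq)}\\
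&\le2\sum_{1\le j\le q/2}\frac{q^{j-1}}{(j-1)!}\,e^{-2bqj}\big(1+e^{-2b(q-2j)}\big)^q.
\end{align*}
The last factor is at most $16^j$. Indeed, it is at most $(1+e^{-bq})^q\le e^{1/4}$ for $j\le q/4$, and at most $2^q<16^j$ for $j>q/4$. Since $16qe^{-2bq}\le1/q\le1/2$, we conclude that
$$\p(y_1\ne y_2)\le32e^{-2bq}\exp\big(16qe^{-2bq}\big)\le64e^{-2bq},$$
as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{afk}
Awasthi, P., Feldman, V. and Kanade, V. (2013), \textit{Learning using local membership queries}, Conference on Learning Theory; arXiv:1211.0996.

\bibitem{bm}
Bento, J. and Montanari, A. (2009), \textit{Which graphical models are difficult to learn?}, Advances in Neural Information Processing Systems 22.

\bibitem{bresler}
Bresler, G. (2015), \textit{Efficiently learning Ising models on arbitrary graphs}, Symposium on Theory of Computing, 771--782.

\bibitem{bcwz}
Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999), \textit{Bounds for small-error and zero-error quantum algorithms}, Symposium on Foundations of Computer Science, 358--368.

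\bibitem{ck}
Chandrasekaran, G. and Klivans, A. (2024), \textit{Learning the Sherrington--Kirkpatrick model even at low temperature}, arXiv:2411.11174.

\bibitem{dumer}
Dumer, I. (2004), \textit{Recursive decoding and its performance for low-rate Reed--Muller codes}, IEEE Transactions on Information Theory, Vol. 50 (5), 811--823.

\bibitem{gmm}
Gaitonde, J., Moitra, A. and Mossel, E. (2024), \textit{Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics}, arXiv:2409.05284.

\bibitem{hkm}
Hamilton, L., Koehler, F. and Moitra, A. (2017), \textit{Information theoretic properties of Markov random fields, and their algorithmic applications}, Advances in Neural Information Processing Systems 30.

\bibitem{km}
Klivans, A. and Meka, R. (2017), \textit{Learning graphical models using multiplicative weights}, Symposium on Foundations of Computer Science; arXiv:1706.06274.

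\bibitem{ltw}
Lewis, L., Tang, E. and Wright, J. (2026), \textit{Learning the structure of open quantum systems}, arXiv:2606.30358.

\bibitem{lindsay}
Lindsay, B.G. (1988), \textit{Composite likelihood methods}, Contemporary Mathematics, Vol. 80, 221--239.

\bibitem{lm}
Liu, T. and Mukherjee, S. (2023), \textit{Interaction screening and pseudolikelihood approaches for tensor learning in Ising models}, arXiv:2310.13232.

\bibitem{lmb}
Liu, T., Mukherjee, S. and Biswas, R. (2023), \textit{Tensor recovery in high-dimensional Ising models}, arXiv:2304.00530.

\bibitem{lokhov}
Lokhov, A.Y., Vuffray, M., Misra, S. and Chertkov, M. (2018), \textit{Optimal structure and parameter learning of Ising models}, Science Advances, Vol. 4 (3).

\bibitem{lz}
Lovett, S. and Zhang, J. (2015), \textit{Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions}, Symposium on Theory of Computing.

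\bibitem{ns}
Nisan, N. and Szegedy, M. (1994), \textit{On the degree of Boolean functions as real polynomials}, Computational Complexity, Vol. 4, 301--313.

\bibitem{rwl}
Ravikumar, P., Wainwright, M.J. and Lafferty, J.D. (2010), \textit{High-dimensional Ising model selection using $\ell_1$-regularized logistic regression}, The Annals of Statistics, Vol. 38 (3), 1287--1319.

\bibitem{sw}
Santhanam, N.P. and Wainwright, M.J. (2012), \textit{Information-theoretic limits of selecting binary graphical models in high dimensions}, IEEE Transactions on Information Theory, Vol. 58 (7), 4117--4134.

\bibitem{vml}
Vuffray, M., Misra, S. and Lokhov, A.Y. (2020), \textit{Efficient learning of discrete graphical models}, Advances in Neural Information Processing Systems 33; arXiv:1902.00600.

\bibitem{vmlc}
Vuffray, M., Misra, S., Lokhov, A.Y. and Chertkov, M. (2016), \textit{Interaction screening: Efficient and sample-optimal learning of Ising models}, Advances in Neural Information Processing Systems 29; arXiv:1605.07252.

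\bibitem{wy}
Wigderson, A. and Yehudayoff, A. (2012), \textit{Population recovery and partial identification}, Symposium on Foundations of Computer Science.

\end{thebibliography}

\end{document}
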